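# REFLECTED AXES FOR SMOOTH CONVEX MINIMIZATION: RATES BEYOND THE ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract** The MultiLine Search of García-Palomares uses the coordinate axes reflected by a Householder matrix built from the gradient. Their known guarantee, a cosine of $1/\sqrt n$, costs a factor $n$ in the iteration count. We show that these lines do much better. On smooth strongly convex functions with condition number $\kappa$, a single reflected axis needs $O(\kappa\log(n/\epsilon))$ iterations when the trial step is set from the Lipschitz constant, however loose the non monotone acceptance test is. With exact line search on the steepest reflected axis the factor $n$ becomes $\log n$, which is sharp. In two variables, exact line search doubles an angle, whatever the objective. From almost every start, a single line then converges with the Chebyshev factor $(\sqrt{\bar\kappa}-1)/(\sqrt{\bar\kappa}+1)$, where $\bar\kappa$ is the condition number at the solution, provided the Hessian is Lipschitz and the axis is not nearly parallel to the valley.

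**keywords:** MultiLine Search, Householder Reflection, Non Monotone, Doubling Map.

## 1. Introduction

We study the search for a minimizer $\bar x$ of a smooth convex function $f:\mathbb R^n\to\mathbb R$. The non monotone algorithm of García-Palomares [4] accepts a step of length $\tau$ along a unit direction $d$ when

$$f(x_i+\tau d)\le\varphi_i-\phi(\tau),\tag{1}$$

where $\varphi_i\ge f(x_i)$ is an upper bound and $\phi$ is a forcing function. Its MultiLine Search (MLS) tries several directions before it reduces $\tau$. When the gradient is available, Remark 10 of [4] recommends the orthonormal directions

$$d_k=\operatorname{sign}(u^k)\,(2u^ku-e_k),\quad k=1,\dots,n,\qquad u=-\frac{\nabla f(x_i)}{\|\nabla f(x_i)\|}.\tag{2}$$

We call them *reflected axes*. They are justified in [4] by the identity $d_k^Tu=|u^k|$, so that one of them has a cosine of at least $1/\sqrt n$ with $u$.

What can be deduced from a cosine is known exactly. De Klerk, Glineur and Taylor [2, Theorem 5.1] give the tight rate of exact line search under an angle condition. For the cosine $1/\sqrt n$ and condition number $\kappa$, it amounts to order $n\kappa\log(1/\epsilon)$ iterations. But the signed coordinate axes have the same cosines as (2). This raises a question that does not seem to have been considered: *does the reflection accomplish anything?*

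It does. Under the assumptions listed in Section 2 we prove the following.

- In any dimension, one reflected axis, kept for the whole run, gives the rate of the gradient method. No angle condition is imposed, and $\varphi_i$ need not decrease (Theorem 2, Corollary 3).
- With exact line search on the steepest reflected axis, the worst case is of order $\kappa\log n\,\log(1/\epsilon)$ (Theorems 4 and 7).
- In two variables with exact line search, one reflected axis attains the Chebyshev factor from almost every start, unless it is nearly parallel to the valley (Theorem 8). The full MLS has a rate of the same order (Theorem 9). Singular valleys with steep walls are descended at the rate of restarted accelerated methods, up to logarithms (Theorem 10).

The planar results should be compared with steepest descent, whose zigzag was analyzed by Akaike [1]. In the plane its factor is fixed forever by the first gradient. It can be as slow as $(\kappa-1)/(\kappa+1)$, although it is fast from many starts, as Yu [12] shows. Chaotic dynamics in fast gradient methods have been studied, largely numerically, in [3, 8], and the use of ergodic averages to compute rates comes from [8]. The Chebyshev factor is attained on quadratics of any dimension by step lengths that follow an arcsine law on the spectral interval [5, 9]. The planar iteration below has no schedule, memory, randomization or spectral estimate, and $f$ need not be quadratic.

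Section 2 contains the algorithms and the proofs. Section 3 collects remarks on sharpness and scope.

Subscripts on $x$ count iterations and superscripts on vectors denote components. Norms are Euclidean unless marked, $e_k$ is the $k$-th coordinate vector, and $\operatorname{sign}(\alpha)$ is $1$ for $\alpha\ge0$ and $-1$ otherwise. We write $g_i=\nabla f(x_i)$, $F(x)=f(x)-f(\bar x)$ and $F_i=F(x_i)$. Angles of lines are taken modulo $\pi$, and $\langle\xi\rangle$ is the mean of $\xi(\theta)$ over $[0,\pi)$.

## 2. Algorithms on reflected axes

Table 1 describes four ways of using (2). Ties are broken arbitrarily.

*Table 1.* **Search on reflected axes**

```
Input: x_0 and one of the four rules;  i = 0
WHILE g_i ≠ 0
    Compute u and d_1, ..., d_n from (2)
    ONE:    search d_k, with k fixed for the whole run
    STEEP:  search d_k, with k maximizing |u^k|
    BEST:   search d_1, ..., d_n and keep the lowest point
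    FULL:   search u, d_1, ..., d_n and keep the lowest point
    x_{i+1} = point found;  i = i + 1
```

Each result says which of the following assumptions it uses.

**H1:** $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $S=\{x:f(x)\le f(x_0)\}$ is bounded.

**H2:** $f$ is strongly convex with modulus $\lambda>0$. We put $\kappa=L/\lambda$.

**H3:** $n=2$ and $\nabla^2f$ exists and is Lipschitz near $\bar x$. We write $\bar\kappa$ for the condition number of $A=\nabla^2f(\bar x)$.

**H4:** $n=2$ and there are orthonormal vectors $v,w$ and constants $\nu>0$, $2<p\le\infty$ such that on $S$
$$|w^T(x-\bar x)|\le\nu F(x)^{1/2},\qquad |v^T(x-\bar x)|\le\nu F(x)^{1/p}.$$
For $p=\infty$ the last bound is read as $\nu$.

We use some standard facts [7, Section 2.1]. Let $\Delta=\nabla f(z)-\nabla f(x)$. Under H1,

$$\|\Delta\|^2\le L\,\Delta^T(z-x),\qquad f(x)\ge f(z)+\nabla f(z)^T(x-z)+\|\Delta\|^2/(2L).$$

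Under H2, also $\Delta^T(z-x)\ge\lambda\|z-x\|^2$ and $\|\nabla f\|^2\ge2\lambda F$. If $z$ minimizes $f$ on a line through $x$ that has cosine $c$ with $\nabla f(x)$, then H1 gives

$$f(x)-f(z)\ge\frac1{2L}\max\big(c^2\|\nabla f(x)\|^2,\ \|\Delta\|^2\big).\tag{3}$$

Our first observation is that a reflected axis is the steepest descent direction of a tilted function $f(x)+\rho\,e^Tx$.

LEMMA 1 *Let $h=-\nabla f(x)\neq0$ and $u=h/\|h\|$. Let $e$ be a unit vector with $c=e^Tu>0$, and put*

$$d=2cu-e,\qquad \rho=\frac{\|h\|}{2c}=\frac{\|h\|^2}{2e^Th}.$$

*Then $h-\rho e=\rho d$. For any $h'\in\mathbb R^n$, with $\Delta=h-h'$,*

$$2\rho\,e^Th'-\|h'\|^2=2\rho\,d^T\Delta-\|\Delta\|^2.\tag{4}$$

Proof: We have $\rho d=\|h\|u-\rho e$. Hence $h'-\rho e=\rho d-\Delta$. Take squared norms and use $\|d\|=\|e\|=1$. ∎

We use $\rho$ as a merit function. As a function of $h$ it has a gradient parallel to $d$, so the argument is akin to dual space preconditioning [6]. Here the preconditioner is homogeneous and finite only on a half space, and we argue directly.

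THEOREM 2 (ONE LINE) *Assume H1 and H2. Fix $k$ with $g_0^k\ne0$ and $\alpha\in(0,1/2]$, and let $c_i=|g_i^k|/\|g_i\|$. Let $x_{i+1}=x_i+\tau_id_k$, with $d_k$ computed at $x_i$ and with any steps that satisfy*

$$\frac{\alpha\,c_i\|g_i\|}{L}\le\tau_i\le\frac{\|g_i\|}{2c_iL}.\tag{5}$$

*Then $c_i>0$ for all $i$, the numbers $\rho_i=\|g_i\|/(2c_i)$ decrease, and*

$$\|g_i\|\le\frac{\|g_0\|}{c_0}\Big(1+\frac{\alpha}{6\kappa}\Big)^{-i}.$$

Proof: Choose $e=\pm e_k$ with $e^Tg_0<0$. Suppose that $e^Tg_i<0$, and apply Lemma 1 with $h=-g_i$ and $h'=-g_{i+1}$, so that $d=d_k$. We drop the index $i$.

The upper bound in (5) reads $L\tau\le\rho$. Therefore $\|\Delta\|^2\le L\tau\,d^T\Delta\le\rho\,d^T\Delta$. Since $d^T\Delta\ge\lambda\tau$, identity (4) gives

$$2\rho\,e^Th'\ge\|h'\|^2+\lambda\rho\tau .$$

Thus $e^Tg_{i+1}<0$, and $\rho_i/\rho_{i+1}\ge1+\lambda\rho\tau/\|h'\|^2$.

The lower bound in (5) reads $\|h\|^2\le2L\rho\tau/\alpha$. Hence

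$$\|h'\|^2\le2\|h\|^2+2L^2\tau^2\le6L\rho\tau/\alpha,$$

and $\rho_i/\rho_{i+1}\ge1+\alpha/(6\kappa)$. Finally, $\|g_i\|\le2\rho_i$ and $2\rho_0=\|g_0\|/c_0$. ∎

The steps in (5) may increase $f$. The iteration nevertheless carries its own decreasing upper bound on function values, $F_i\le2\rho_i^2/\lambda$.

COROLLARY 3 *Assume H1 and H2, and let $k$ maximize $|g_0^k|$. Fix $\mu\in(0,1)$ and $0\le\phi(\tau)\le L\tau^2/2$. At each iteration move along $d_k$ by the first step $\tau=\mu^j\|g_i\|/(2L)$, $j=0,1,\dots$, that satisfies (1). For arbitrary bounds $\varphi_i\ge f(x_i)$ and $0<\epsilon\le1/2$, an iterate with $\|g_i\|\le\epsilon\|g_0\|$ is reached in $O(\kappa\log(n/\epsilon))$ iterations. Each of them makes $O(\log(n/\epsilon))$ trials. The constants depend only on $\mu$.*

Proof: If $\tau\le c_i\|g_i\|/L$, then

$$f(x_i+\tau d_k)\le f(x_i)-\tau c_i\|g_i\|+L\tau^2/2\le f(x_i)-L\tau^2/2,$$

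and the trial is accepted. So (5) holds with $\alpha=\min(\mu,1/2)$, and $c_0\ge1/\sqrt n$. While $\|g_i\|>\epsilon\|g_0\|$ we have $c_i=\|g_i\|/(2\rho_i)\ge\epsilon c_0$, which bounds the number of trials. ∎

### 2.1 Exact line search in any dimension

From now on every search is an exact minimization on the whole line. Exact search along $e_k$ annihilates the $k$-th component of the gradient. Exact search along its reflection tends to double that component.

THEOREM 4 *Assume H1. Let $m=1+\lfloor\log_{3/2}\sqrt n\rfloor$ and $R=\max_{x\in S}\|x-\bar x\|$. Until it terminates, rule STEEP satisfies $F_{jm}\le32LR^2/(7j)$ for $j\geq 1$. If H2 also holds, then*

$$F_{jm}\le\Big(1-\frac7{16\kappa}\Big)^jF_0 .$$

Proof: Let $u$ and $u'$ be the unit negative gradients at $x_i$ and $x_{i+1}$. The condition $d_k^Tu'=0$ reads

$$u'^{\,k}=2\,(u^Tu')\,u^k.\tag{6}$$

If $u^Tu'\ge3/4$, it follows that $\|u'\|_\infty\ge\frac32\|u\|_\infty$. Since $\|u\|_\infty\in[n^{-1/2},1]$, this cannot happen $m$ times in a row.

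So among any $m$ consecutive iterations there is one with $u^Tu'<3/4$ or $g_{i+1}=0$. At that iteration $\|g_{i+1}-g_i\|^2\ge\frac7{16}\|g_i\|^2$, and (3) gives

$$F_i-F_{i+1}\ge\frac{7\|g_i\|^2}{32L}.$$

Convexity gives $F_i\le R\|g_i\|$, so $1/F$ grows by at least $7/(32LR^2)$ at this iteration. Under H2 we use $\|g_i\|^2\ge2\lambda F_i$ instead. The other iterations do not increase $F$. ∎

### 2.2 Two variables: angle doubling

Let $n=2$ and measure angles from $e_1$. Let $\theta_i$ be the angle of the line orthogonal to $g_i$, which we call the *tangent angle* at $x_i$.

LEMMA 5 *The lines $d_1$, $d_2$ and $u$ at $x_i$ have angles $2\theta_i$, $2\theta_i+\pi/2$ and $\theta_i+\pi/2$. After an exact search with $g_{i+1}\neq0$, $\theta_{i+1}$ is the angle of the line searched. Consequently, $\omega_i=2\theta_i$ is doubled by a search along $d_1$ or $d_2$, and is unchanged by a search along $u$.*

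Proof: If $u=(\cos\gamma,\sin\gamma)$, then $2u^1u-e_1=(\cos2\gamma,\sin2\gamma)$, and $\gamma=\theta_i+\pi/2$ modulo $\pi$. The line $d_2$ is orthogonal to $d_1$. The new gradient is orthogonal to the line searched. ∎

Under rule ONE with $k=1$ we therefore have $\theta_i=2^i\theta_0$ *for every objective*. The doubling map preserves Lebesgue measure and is ergodic. By Birkhoff's theorem [11], for each integrable $\xi$ and almost every $\theta$,

$$\frac1i\sum_{j<i}\xi(2^j\theta)\to\langle\xi\rangle,\qquad\text{and hence}\qquad\xi(2^i\theta)=o(i).\tag{7}$$

Under H1 and H2, $\nabla f$ is a bijection with a Lipschitz inverse. A null set of angles $\theta_0$ then corresponds to a null set of points $x_0$.

Assume H1–H3, and scale $f$ so that $A$ has eigenvalues $1$ and $\bar\kappa$. Let $\psi$ be the angle of the *valley*, that is, of an eigenvector for the eigenvalue $1$. Put $s_\theta=(\cos\theta,\sin\theta)^T$, $a=(\bar\kappa+1)/2$, $b=(\bar\kappa-1)/2$, and

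$$\begin{aligned}N(\theta,\theta')=s_\theta^TAs_{\theta'}&=\cos(\theta-\psi)\cos(\theta'-\psi)+\bar\kappa\sin(\theta-\psi)\sin(\theta'-\psi)\\&=a\cos(\theta-\theta')-b\cos(\theta+\theta'-2\psi).\end{aligned}$$

Let $Q(\theta)=N(\theta,\theta)$. The cosine of the angle between two lines in the inner product of $A$, their *$A$-angle*, is

$$C(\theta,\theta')=\frac{|N(\theta,\theta')|}{\sqrt{Q(\theta)Q(\theta')}}.$$

Computing a Gram determinant gives

$$1-C(\theta,\theta')^2=\frac{\bar\kappa\sin^2(\theta-\theta')}{Q(\theta)Q(\theta')}.\tag{8}$$

Also $Q(\theta)=\frac14\big|\sqrt{\bar\kappa}+1-(\sqrt{\bar\kappa}-1)\exp(2\mathrm i(\theta-\psi))\big|^2$, from which

$$\langle\log Q\rangle=\log\frac{(\sqrt{\bar\kappa}+1)^2}4,\qquad\langle1/Q\rangle=\frac1{\sqrt{\bar\kappa}}.\tag{9}$$

LEMMA 6 *Assume H1–H3. Let $x\neq\bar x$ have tangent angle $\theta$, and let $z$ minimize $f$ on the line through $x$ with angle $\theta'$. As $x\to\bar x$, uniformly in the angles,*

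$$\sqrt{F(z)/F(x)}=C(\theta,\theta')+O(\|x-\bar x\|).$$

*For quadratic $f$ the error term is zero.*

Proof: Put $y=x-\bar x$ and $y'=z-\bar x$. Then $\|y'\|=O(\|y\|)$, because $F(z)\le F(x)$. Since $\nabla f(x)=Ay+O(\|y\|^2)$, both $s_\theta^TAy$ and $s_{\theta'}^TAy'$ are $O(\|y\|^2)$.

Let $t$ and $t'$ be $A$-unit vectors that are $A$-orthogonal to $s_\theta$ and $s_{\theta'}$ respectively. Then $y=\pm\|y\|_At+O(\|y\|^2)$. Since $y'-y$ is parallel to $s_{\theta'}$,

$$\|y'\|_A=|t'^TAy'|+O(\|y\|^2)=|t'^TAy|+O(\|y\|^2).$$

In the plane, $|t'^TAt|=C(\theta,\theta')$. It remains to use $2F(x)=\|y\|_A^2(1+O(\|y\|))$ and its counterpart for $z$. All error terms vanish when $f$ is quadratic. ∎

Periodic orbits of the doubling map show that the logarithm in Theorem 4 is needed.

THEOREM 7 *Let $n\ge4$, $\kappa>96$ and $m=\lfloor\log_2(2\sqrt n)\rfloor$. There are a quadratic on $\mathbb R^n$ with condition number $\kappa$ and a point $x_0\neq\bar x$ for which rule STEEP has $F_{jm}\ge(1-96/\kappa)^jF_0$ for all $j$.*

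Proof: Let $\Pi$ be the plane spanned by $e_1$ and $(0,1,\dots,1)^T$, and let $v\in\Pi$ be a unit vector at angle $5\pi/6$ from $e_1$. Take

$$f(x)=\tfrac12x^T\big(\kappa I-(\kappa-1)vv^T\big)x .$$

At points of $\Pi$, both the gradient and $d_1$ lie in $\Pi$. Start in $\Pi$ with tangent angle $\theta_0=\pi/(2^m-1)$.

The orbit of $\theta_0$ under doubling has period $m$ and consists of the angles $2^j\theta_0\in(0,2\pi/3]$, $0\le j<m$. Along this orbit

$$|u^1|=\sin\theta_i\ge\sin\theta_0\ge\frac2{2^m-1}>\frac1{\sqrt n}.$$

The other components of $u$ are equal to one another, so they are smaller in modulus than $u^1$. Thus STEEP always selects $k=1$, and Lemmas 5 and 6 apply in $\Pi$.

Every angle of the orbit is at least $\pi/6$ away from $v$, so $Q\ge\kappa/4$ on the orbit. By (8), $F_{i+1}/F_i\ge1-16\theta_i^2/\kappa$. Over one period, $\sum\theta_i^2\le\frac43(2\pi/3)^2<6$. ∎

Typical orbits behave very differently. In the next theorem we take $k=1$, which is no restriction. By symmetry we may also take $\psi\in[0,\pi/2]$, so that $\psi$ is the angle between the axis and the valley.

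THEOREM 8 (CHEBYSHEV RATE) *Assume H1–H3. For almost every $x_0$, rule ONE either terminates at $\bar x$ or satisfies $\|x_i-\bar x\|^{1/i}\to r$, where $r$ depends only on $\bar\kappa$ and $\psi$. In all cases $r\le\exp(-1/(4\sqrt{\bar\kappa}))$. If $\sqrt{\bar\kappa}\,\tan(\psi/3)>1$, then*

$$r=\frac{\sqrt{\bar\kappa}-1}{\sqrt{\bar\kappa}+1}.$$

*When $\bar\kappa\ge14$, the last condition holds for at least one of the two axes.*

Proof: The cosine between $d_1$ and $u$ is $|\sin\theta_i|$. By (3), $F_{i+1}\le(1-\sin^2\theta_i/\kappa)F_i$. By (7), $\|x_i-\bar x\|$ therefore tends to zero exponentially for almost every $\theta_0$.

The function $P(\theta)=N(\theta,2\theta)$ is a nonzero trigonometric polynomial, so $\xi(\theta)=\log C(\theta,2\theta)$ is integrable. By (7), $C(\theta_i,2\theta_i)\ge\exp(-o(i))$. The exponentially small error in Lemma 6 is then negligible in relative terms, and

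$$\tfrac12\log(F_{i+1}/F_i)=\xi(\theta_i)+o(1).$$

Averaging over $i$ shows that the limit exists and equals $r=\exp\langle\xi\rangle$.

For the general bound, (8) and $Q\le\bar\kappa$ give $\xi(\theta)\le-\sin^2\theta/(2Q(2\theta))$. The shift $\theta\mapsto\theta+\pi/2$ leaves $Q(2\theta)$ unchanged and exchanges $\sin^2\theta$ with $\cos^2\theta$. Hence $\langle\xi\rangle\le-\frac14\langle1/Q\rangle$, and (9) applies.

Now suppose $\sqrt{\bar\kappa}\tan(\psi/3)>1$, and let $\beta=(\pi-\psi)/3\ge\psi/3$. Then

$$\begin{aligned}P(0)&=Q(0)>0,& P(2\psi/3)&=\cos^2(\psi/3)-\bar\kappa\sin^2(\psi/3)<0,\\ P((\pi+2\psi)/3)&=\bar\kappa\sin^2\beta-\cos^2\beta>0,& P(\pi)&=-Q(0)<0.\end{aligned}$$

So $P$ has three distinct zeros in $(0,\pi)$. With $\zeta=\exp(2\mathrm i\theta)$,

$$2|P(\theta)|=\big|\,b\exp(-2\mathrm i\psi)\,\zeta^3-a\zeta^2-a\zeta+b\exp(2\mathrm i\psi)\big| .$$

All three roots of this cubic therefore lie on the unit circle. The mean of $\log|\zeta-\zeta_0|$ vanishes when $|\zeta_0|=1$, so $\langle\log|P|\rangle=\log(b/2)$. Together with (9), this gives

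$$r=\frac{(\bar\kappa-1)/4}{(\sqrt{\bar\kappa}+1)^2/4}=\frac{\sqrt{\bar\kappa}-1}{\sqrt{\bar\kappa}+1}.$$

Finally, one axis has $\psi\ge\pi/4$, and $\cot^2(\pi/12)=7+4\sqrt3<14$. ∎

Rule FULL is the MLS of [4] around the steepest descent direction, with exact searches. One might fear that it keeps choosing the gradient line, which would freeze $\omega_i$. This can only happen when the gradient line is already fast.

THEOREM 9 *Assume H1–H3. For almost every $x_0$, each of the rules BEST and FULL either terminates at $\bar x$ or satisfies*

$$\limsup_{i\to\infty}\|x_i-\bar x\|^{1/i}\le\exp\Big(-\frac1{24\sqrt{\bar\kappa}}\Big).$$

Proof: One reflected axis has cosine at least $1/\sqrt2$ with $u$. By (3), $\|x_i-\bar x\|$ tends to zero exponentially. By Lemma 5, $\omega_i=2^{J(i)}\omega_0$, where $J(i)$ counts the earlier iterations that used a reflected axis.

*Progress on the reflected axes.* Let $\beta(\omega)$ be the $A$-angle between the lines $\omega$ and $\omega+\pi/2$. One of these lines makes an $A$-angle of at least $\beta/2$ with any given line. By Lemma 6,

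$$F_{i+1}/F_i\le\cos^2(\beta(\omega_i)/2)+o(1)\le1-\tfrac14\sin^2\beta(\omega_i)+o(1).$$

Since $Q(\omega)+Q(\omega+\pi/2)=\bar\kappa+1$, formulas (8) and (9) give

$$\langle\sin^2\beta\rangle=\frac{2\sqrt{\bar\kappa}}{\bar\kappa+1}\ge\frac1{\sqrt{\bar\kappa}}.$$

We apply (7) along the iterations that use a reflected axis. For almost every $\omega_0$,

$$\log F_i\le-\frac{J(i)}{4\sqrt{\bar\kappa}}+o(i).\tag{10}$$

For BEST we have $J(i)=i$, and the proof is complete.

*Repeated gradient searches.* Consider FULL. Applying (7) to $\log|\sin\omega|$ and using $J(i)\le i$, we may assume that $\delta_i=|\sin\omega_i|\ge\exp(-o(i))$.

Suppose that iterations $i$ and $i+1$ both use $u$. Their tangent angles are $\theta_i$ and $\theta_i+\pi/2$, and they have the same reflected axes. Let $\gamma$ be the $A$-angle between these two tangents. We claim that $\gamma>\pi/4$ if $i$ is large.

Suppose instead that $\gamma\le\pi/4$. The two tangents divide the circle of lines into two arcs, of $A$-lengths $\gamma$ and $\pi-\gamma$. The reflected axes form another orthogonal pair, at Euclidean angles of at least $\delta_i/2$ from both tangents. So the longer arc contains a reflected axis. Its $A$-distance $t$ to the nearer end satisfies $c\,\delta_i\le t\le(\pi-\gamma)/2$, where $c>0$ depends only on $A$. Its $A$-angle with the other end is

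$$\min(\gamma+t,\ \pi-\gamma-t)\ge\gamma+\min(c\,\delta_i,\ \pi/8).$$

At one of the two iterations, this axis therefore has a value of $C$ that is smaller than the value $\cos\gamma$ of the gradient line, by at least a constant times $\delta_i^2$. For large $i$ this margin exceeds the error in Lemma 6. So $u$ is not selected, a contradiction that proves the claim.

*Counting.* Split the iterations into runs on which $J$ is constant. All iterations of a run except the last use $u$, and $\gamma$ is constant on the run. By the claim, every late iteration in a run of length at least three has $F_{i+1}/F_i\le1/2+o(1)$. At least $i-2J(i)-2$ of the first $i$ iterations belong to such runs.

If $J(i)<i/3$, this gives $\log F_i\le-\frac i3\log2+o(i)$. Otherwise we use (10). In both cases $\log F_i\le-i/(12\sqrt{\bar\kappa})+o(i)$. ∎

### 2.3 Singular valleys

Lemma 5 uses no second derivatives. It also yields acceleration when the floor of the valley is flat.

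THEOREM 10 *Assume H1 and H4, and put $\sigma=\frac12-\frac1p$. There is a null set of angles, depending only on $v$, with the following property. If $\theta_0$ lies outside it, rule BEST either terminates or satisfies*

$$F_i=O\Big(\big(\log^2i\,/\,i\big)^{1/\sigma}\Big).$$

Proof: Call iteration $i$ a *hit* if $d_1$ makes an angle $\delta\le F_i^\sigma$ with the line of $v$. We first show that at a hit

$$F_{i+1}\le(1-\eta)F_i,\qquad\eta=\min\Big(\frac12,\frac1{192L\nu^2}\Big).$$

Let $z$ be the minimizer found on that line and put $g=\nabla f(z)$. We may assume $F(z)\ge F_i/2$. Since $g$ is orthogonal to the line, $|g^Tv|\le\delta\|g\|$. Convexity and H4 give

$$F_i/2\le g^T(z-\bar x)\le\nu\|g\|\big(F_i^{1/2}+\delta F_i^{1/p}\big)\le2\nu\|g\|F_i^{1/2}.$$

Put $D=F_i-F_{i+1}$. By (3), $D\ge\|g-g_i\|^2/(2L)$. Applying (3) to the steeper reflected axis also gives $D\ge\|g_i\|^2/(4L)$. Hence $12LD\ge\|g\|^2\ge F_i/(16\nu^2)$, as required.

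We next bound the waiting time for a hit. The angle of $d_1$ is $\omega_i=2^i\omega_0$. Let $I_\ell$ be the dyadic subinterval of $[0,\pi)$ of length $\pi2^{-\ell}$ that contains the angle of $v$. For uniform $\omega_0$, the events $\omega_i\in I_\ell$ at indices spaced $\ell$ apart depend on disjoint blocks of binary digits. They are therefore independent, each with probability $2^{-\ell}$.

A given window of $\ell\lceil2^{\ell+2}\log M\rceil$ consecutive indices thus misses $I_\ell$ with probability at most $M^{-4}$. By the Borel–Cantelli lemma, for almost every $\omega_0$ and all large $M$, no such window with $\ell\le M$ and first index at most $M$ misses $I_\ell$.

Fix a large $M$. We may assume $F_M\ge M^{-1/\sigma}$, since otherwise the bound already holds. For $s=2^jF_M\le F_0$, $j\ge0$, the iterations $i<M$ with $s\le F_i<2s$ are consecutive. Let $\ell$ be the least positive integer with $\pi2^{-\ell}\le s^\sigma$. Then $\ell=O(\log M)$ and $2^\ell=O(s^{-\sigma})$.

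Every window of the above length among these iterations contains a hit, and $\lceil(\log2)/\eta\rceil$ hits halve $F$. So there are $O(s^{-\sigma}\log^2M)$ such iterations. Summing over $j$ gives $M=O(F_M^{-\sigma}\log^2M)$, which is the assertion. ∎

## 3. Remarks on sharpness and scope

REMARK 11 *No rule that chooses its lines from the previous tangent lines alone can beat the Chebyshev factor for all orientations of a planar quadratic.*

Indeed, by Lemma 5 such a rule produces angles $\theta_1,\theta_2,\dots$ that depend on $\theta_0$ but not on $\psi$. Jensen's formula shows that the mean over $\psi$ of $\log|N(\theta_j,\theta_{j+1})|$ is at least $\log(b/2)$. By (9) and Lemma 6, the geometric mean over $\psi$ of $\sqrt{F_i/F_0}$ is at least $\big((\sqrt{\bar\kappa}-1)/(\sqrt{\bar\kappa}+1)\big)^i$ for every $i$.

For comparison, independent uniformly random lines have $\langle\log|N|\rangle=\log((\bar\kappa+1)/4)$, with the mean taken over both angles. This gives the slightly larger factor $(\bar\kappa+1)/(\sqrt{\bar\kappa}+1)^2$.

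REMARK 12 *The exponent $1/\sigma=2p/(p-2)$ in Theorem 10 is that of restarted accelerated gradient methods under the same growth condition [10]. It is twice the exponent guaranteed for the gradient method.*

Take $f(s,t)=s^4+t^2$, with $s^4$ continued quadratically outside $S$ so that H1 holds. Rule BEST gives $F_i=O(i^{-4}\log^8i)$ from almost every start.

Exact steepest descent, unless it terminates, alternates between two fixed lines, neither of which is an axis. Then $|t_i|$ is of order $|s_i|^3$, and $|s_{i+1}-s_i|=O(|s_i|^3+|s_{i+1}|^3)$. Hence $F_i$ stays above a positive multiple of $i^{-2}$.

REMARK 13 *Acceleration has been proved only for two variables, with exact searches in exact arithmetic.*

Exceptional starts exist, as the proof of Theorem 7 shows. Methods with memory can also be faster in the plane: conjugate gradients solves a planar quadratic in two steps. In [4] a single line search was reported to outperform MLS around the steepest descent direction. The MLS of that paper accepts the first successful trial at a common radius, so Theorem 9 does not conflict with the report.

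For $n>2$, identity (6) still holds but no longer determines the next gradient direction. We leave open whether reflected axes accelerate in higher dimensional valleys with a single stiff direction.
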